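# How Large Must a Linear Program Be to Cluster a Gaussian Mixture?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether linear programs (LPs) can replace semidefinite programs (SDPs) in clustering high-dimensional mixtures. For $n$ points in $d$ dimensions with noise level $\sigma$ and separation $\Delta$, put $\kappa=d\sigma^4/\Delta^4$. We prove that an LP relaxation needs $\exp(\Omega(\kappa/\log^6\kappa))/n$ inequalities for the true clustering to be optimal. The bound allows arbitrary auxiliary variables, and it holds with the same constants for every distance kernel that meets a mild signal-to-noise condition. Conversely, for a fixed number of clusters, an explicit LP of size $\exp(O(\kappa+\log n))$ recovers sub-gaussian mixtures under the usual SDP conditions. The threshold for polynomial-size LPs is therefore $\Delta\approx\sigma(d/\log n)^{1/4}$. When $d=n$ and $\Delta=C\sigma\sqrt{\log n}$, the standard SDP succeeds, while every LP needs size $\exp(\Omega(n/\log^8n))$.

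## 1 Introduction

A convex relaxation, when it is tight, returns a clustering together with a proof of its optimality. For sub-gaussian mixture models, the strongest such guarantees come from SDPs. Given enough samples, they work at a separation that does not depend on the dimension (Fei and Chen, 2018; Giraud and Verzelen, 2019).

SDPs are expensive, which has motivated a search for LP substitutes. Srivastava, Sarkar and Hanasusanto (2019) deleted the semidefinite constraint from a kernel clustering SDP. They found that the remaining LP still has an error that is exponentially small in $\Delta^2/\sigma^2$. However, their analysis needs $\Delta\ge8\sigma\sqrt d$, so in high dimensions they first project onto principal components. Could a better kernel, or a stronger LP, remove this dependence on the dimension?

### 1.1 Our Contributions

We show that for exact recovery the answer is no, and we determine the trade-off between size and separation up to logarithmic factors in the exponent.

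1. We prove a size lower bound for all LP relaxations and all informative distance kernels (Theorem 1). It also covers second-order cone programs and SDPs with small blocks.
2. We give a nearly matching LP, and a nearly matching small-block SDP, for general sub-gaussian noise (Theorem 2).
3. Our main tool is a statement about feasible regions. Every small relaxation of the cut polytope contains, up to an exponentially small error, a suitably scaled Wishart matrix with arbitrary bounded entrywise weights (Proposition 1).

### 1.2 Related Work

Arora and Kannan (2001) cluster Gaussians at separation about $\sigma d^{1/4}$ using concentration of pairwise distances. Our results show that polynomial-size LPs stop at essentially the same point.

Earlier work on LPs for clustering treats particular formulations. Awasthi et al. (2015) study $k$-median and $k$-means LPs in the stochastic ball model. De Rosa and Khajavirad (2022) introduce a stronger $k$-means LP, which De Rosa, Khajavirad and Wang (2024) find to be tight in experiments where the SDP is not. Del Pia, Khajavirad and Kunisky (2023) analyze one LP for community detection.

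Lower bounds against all LPs begin with Yannakakis (1991). Later results include Kothari, Meka and Raghavendra (2017), and the recent exponential bounds of Kothari and Lin (2026) and arXiv:2612.35578, which extend to SDPs. Closest to us are results for random objectives. Brown-Cohen and Raghavendra (2020) treat the refutation of random constraint satisfaction problems. Fawzi (2021) shows that approximating the $n\times n$ semidefinite cone along Gaussian objectives takes $\exp(cn^{1/3})$ inequalities, and Song and Parrilo (2021) extend this to small semidefinite blocks.

Those random objectives have independent coefficients. A kernel matrix is built from only $nd$ random numbers, so its entries are strongly dependent when $n\gg d$. We know of no earlier lower bound against all LP relaxations for a mixture model.

### 1.3 Paper Organization

Section 2 describes the model and Section 3 the relaxations. Section 4 explains the proof and states the results. Complete proofs are in the appendix.

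## 2 Notation and Problem Setup

### 2.1 Notation

The letters $c,C$ denote positive universal constants that may change from line to line. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and entrywise $\ell_1$ norms. The entrywise product is $\circ$, and $\mathbf E$ is the all-ones matrix.

Let $\mathcal H$ be the space of arrays $(A_{ij})_{1\le i<j\le p}$, with inner product $A\cdot B=\sum_{i<j}A_{ij}B_{ij}$ and norm $|A|$. The *cube* is the set of arrays with entries in $[-1,1]$. For a symmetric $p\times p$ matrix $M$, $\operatorname{off}(M)\in\mathcal H$ is its part above the diagonal. The cut polytope is
$$\mathrm{CUT}_p=\operatorname{conv}\{\operatorname{off}(ss^\top):s\in\{\pm1\}^p\}.$$

### 2.2 Problem Setup

There are $r\ge2$ clusters $\mathcal C_1,\dots,\mathcal C_r$, each of size $p=n/r\ge2$. For $i\in\mathcal C_a$ we observe $y_i=\mu_a+\xi_i\in\mathbb R^d$, with independent noise vectors $\xi_i$. In the *Gaussian model*, $\xi_i\sim N(0,\sigma^2I_d)$. In the *sub-gaussian model*, $\mathbb Ee^{\langle u,\xi_i\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. We set
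$$\Delta_{ab}=\|\mu_a-\mu_b\|,\qquad\Delta=\min_{a\ne b}\Delta_{ab},\qquad\kappa=\frac{d\sigma^4}{\Delta^4}.$$
The clustering matrix of a partition has entry $1$ for pairs in the same part and $0$ otherwise. The true clustering matrix is $X^0$.

A *distance kernel* is $K_{ij}=f(\|y_i-y_j\|^2)$ for a measurable function $f$. The choice $f(t)=-t$ gives $k$-means, and $f(t)=e^{-t/2\theta^2}-\gamma$ gives the objective of Srivastava et al. We do not assume that $f$ is monotone, smooth or positive definite.

In the Gaussian model, let $V_{\rm in}$ be the squared distance between two points of one cluster. Let $V_{\rm out}$ be the squared distance between points of two clusters at separation $\Delta$. Define
$$\delta_f=\mathbb Ef(V_{\rm in})-\mathbb Ef(V_{\rm out}),\qquad v_f^2=\operatorname{Var}f(V_{\rm in})+\operatorname{Var}f(V_{\rm out}),\qquad\mathrm{SNR}_f^2=\frac{p\,\delta_f^2}{v_f^2}.$$
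We assume $0<v_f<\infty$. Informally, $\mathrm{SNR}_f$ measures how well a single point can be classified by its total similarity to each cluster when all other labels are known. We call a kernel *informative* if $\mathrm{SNR}_f\to\infty$.

## 3 Kernel Clustering Formulations

**Definition 1.** A set has an *$(S,b)$-description* if it equals
$$\{\pi(w):w\in\mathcal L,\ M_1(w)\succeq0,\dots,M_S(w)\succeq0\}.$$
Here $\mathcal L$ is an affine space of any finite dimension, $\pi$ is an affine map, and each $M_t$ is an affine map into symmetric matrices of order at most $b$.

An *$(S,b)$-relaxation* is a nonrandom set $\mathcal P$ with such a description that contains the clustering matrices of all partitions into $r$ equal parts. The associated program is
$$\text{maximize }\langle K,X\rangle\quad\text{subject to }X\in\mathcal P.\tag{1}$$

The case $b=1$ is an LP with $S$ inequalities, and $b=2$ captures second-order cone programs. The Robust-LP of Srivastava et al. is a $(2n^2,1)$-relaxation, and their Robust-SDP adds one block of order $n$. After rescaling by $p$, the $k$-means LPs cited above are also of this form.

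For the upper bound, split $[n]$ arbitrarily into $\lceil n/t\rceil$ groups of at most $t$ points. A *window* is the union of two groups, possibly equal, and any $r$ points. Consider
$$\begin{aligned}\text{maximize}\quad&-\textstyle\sum_{i,j}\|y_i-y_j\|^2X_{ij}\\ \text{subject to}\quad&X\mathbf 1=p\mathbf 1,\\&X_B\in\operatorname{conv}\{\text{clustering matrices of labelings }B\to[r]\}\quad\text{for every window }B,\end{aligned}\tag{Window-LP}$$
where $X_B$ is the principal submatrix on $B$. With one nonnegative variable for each window and labeling, this LP has at most $n^{r+2}r^{2t+r}$ inequalities.

*Window-SDP* replaces the last constraint by $X_B\succeq0$, $X_{ii}=1$ and $0\le X_{ij}\le1$. Its blocks have order at most $2t+r$. For $t=n$ it is the SDP of Fei and Chen (2018).

## 4 Main Results

To show that $X^0$ is not optimal in (1), we construct a competitor with two properties:

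(i) it has a larger objective value than $X^0$;

(ii) it is extremely close to every small relaxation.

Property (i) comes from an exact identity. One weight function reproduces the signal $\delta_f$ of every kernel from noise alone.

**Lemma 1.** *Let $\sigma=1$, $\Delta\ge1$ and $\kappa\ge C$. Split independent vectors $\xi,\tilde\xi\sim N(0,I_d)$ into their first $d_1=\lceil d/2\rceil$ and last $d_2=\lfloor d/2\rfloor$ coordinates. Put*
$$V'=\|\xi^{(1)}-\tilde\xi^{(1)}\|^2,\qquad w=\langle\xi^{(2)},\tilde\xi^{(2)}\rangle/\sqrt{d_2}.$$
*There is a function $h\ge0$, depending only on $d$ and $\Delta$, such that for every kernel $f$,*
$$\mathbb E\big[f(\|\xi-\tilde\xi\|^2)\,h(V')\,w\big]=\frac{2\sqrt{d_2}}{\Delta^2}\,\delta_f.$$
*Moreover, $\mathbb Eh(V')^4\le C$ and $\mathbb P(h(V')>2)\le e^{-c\kappa}$.*

Thus a weighted Wishart matrix with entries of size $C/\sqrt\kappa$ collects more signal than the truth. When $p\gg\kappa$, an SDP can exclude this matrix. Property (ii) says that a small LP cannot.

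We prove (ii) with a signed measure that is almost nonnegative on product functions, as in the pseudo-calibration approach of Brown-Cohen and Raghavendra (2020). Our measure is different from theirs. It couples two random walks weakly at each of $k$ steps.

Let $k=2^L$ with $L\ge1$, suppose $d\ge2kL^2$, and put $D=\lfloor d/2k\rfloor\ge L^2$. Write a standard Gaussian $p\times d$ matrix as $Y=[U_0,U_1,\dots,U_{2k}]$. Each of $U_1,\dots,U_{2k}$ has $D$ columns, and $U_0$ holds any leftover columns. Set
$$\Gamma_l=\sum_{j\le l}U_jU_j^\top,\qquad\Gamma=\Gamma_{2k},\qquad a_l=\frac{\operatorname{off}(U_lU_l^\top)}{\sqrt D},\qquad W=\frac{\operatorname{off}(\Gamma)}{\sqrt d}.$$
Independently, let $g_1,\dots,g_{2k}$ be i.i.d. $N(0,I_p)$. Put $x=\sum_lg_l$ and $s=\operatorname{sign}(x)\in\{\pm1\}^p$. Given measurable maps $H_1,\dots,H_k$ into the cube, define
$$\Lambda(F)=\mathbb E\Big[F(\Gamma,x)\prod_{l=1}^k\Big(1+\eta\,\big(H_l(\Gamma_{l-1})\circ a_l\big)\cdot\operatorname{off}(g_lg_l^\top)\Big)\Big],\qquad\eta=\frac{c_0}{L^3},\tag{2}$$
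where $c_0\le1/400$ is a sufficiently small universal constant.

**Lemma 2.** *For any maps $H_l$ and any measurable $\alpha,\beta$ with values in $[0,1]$,*
$$\Lambda\big(\alpha(\Gamma)\beta(x)\big)\ge-3e^{-k}.$$

This bound does not depend on $p$, although the factors in (2) fluctuate on a scale as large as $\eta p$.

**Lemma 3.** *Let $\varepsilon_0=\frac{\eta}{2\pi}\sqrt{D/d}$, and let $H$ be a fixed point of the cube. There are maps $H_l$ and a function $\hat A(\Gamma)\in\mathcal H$ such that, for every bounded measurable $B(\Gamma)\in\mathcal H$,*
$$\Lambda\big(B(\Gamma)\cdot\operatorname{off}(ss^\top)\big)=\mathbb E[B(\Gamma)\cdot\hat A(\Gamma)],\qquad\text{and}\qquad\mathbb E|\hat A-\varepsilon_0H\circ W|\le p^2e^{-k}.$$

Conic duality turns these two lemmas into property (ii).

**Proposition 1.** *Let $\mathcal Q$ lie between $\mathrm{CUT}_p$ and the cube and have an $(S,b)$-description. Suppose $k=2^L\ge Cb\log(Sbp)$ and $d\ge2kL^2$. Then for every fixed $H$ in the cube and every $0\le\varepsilon\le c/(\sqrt kL^3)$,*
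$$\mathbb E\operatorname{dist}(\varepsilon H\circ W,\mathcal Q)\le e^{-k/(8b)}.$$

### 4.1 Lower bound

**Theorem 1 (Small relaxations fail).** *Consider the Gaussian model with $\Delta\ge\sigma$. Let $\mathcal P$ be an $(S,b)$-relaxation with*
$$b\log(Sbn)\le\frac{c\,\kappa}{\log^6(\kappa+2)}.\tag{3}$$
*Then for every distance kernel $f$,*
$$\mathbb P\big(X^0\text{ is optimal in (1)}\big)\le C\Big(\frac1{\mathrm{SNR}_f^2}+\frac rn\Big).$$

**Remark 1.** The set $\mathcal P$ may depend on the kernel, the means and even the true labels. Only dependence on the noise is excluded. The theorem also holds if arbitrary outliers are appended and represented by zero rows and columns, as in Srivastava et al. The competitor leaves those entries at zero.

### 4.2 A matching linear program

**Theorem 2 (Recovery by Window-LP).** *Consider the sub-gaussian model, and suppose*
$$\frac{\Delta^2}{\sigma^2}\ge C\Big(r+\log n+\sqrt{\frac{r(r+\log n)\,d}{n}}\Big).\tag{4}$$
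*Let $\min\{n,\,C(r^2\kappa+\log n)\}\le t\le n$. With probability at least $1-1/n$, $X^0$ is the unique optimum of both Window-LP and Window-SDP.*

Condition (4) has the form of the exact recovery condition that Giraud and Verzelen (2019) obtain for the $k$-means SDP. The proof runs a spectral argument inside small windows, in the spirit of O'Donnell and Schramm (2019).

### 4.3 The cost of dropping the semidefinite constraint

**Corollary 1.** *Fix $r$ and consider the Gaussian model under (4), with $n$ sufficiently large. Let $S^*$ be the least number of inequalities in an LP relaxation for which $X^0$ optimizes the $k$-means objective with probability at least $1/2$. Then*
$$\frac{c\,\kappa}{\log^6(\kappa+2)}\le\log(nS^*)\le C_r(\kappa+\log n).$$
*The lower bound also holds for every informative distance kernel.*

*Proof.* For $f(t)=-t$ we have $\mathrm{SNR}_f^2=p\Delta^4/(16d\sigma^4+8\Delta^2\sigma^2)$, which is at least $c\log n$ under (4). Apply Theorems 1 and 2. ∎

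For fixed $r$ and under (4), we draw three consequences.

- **Polynomial size.** It suffices when $\Delta^4\ge\sigma^4d/\log n$. It is impossible when $\Delta^4=o\big(\sigma^4d/(\log n\,(\log\log n)^6)\big)$.
- **LP versus SDP.** If $d=n$ and $\Delta^2=C\sigma^2\log n$, the SDP recovers $X^0$, while $S^*\ge\exp(cn/\log^8n)$. For comparison, listing all clusterings gives an LP of size $r^n$.
- **Block size.** A polynomial-size SDP needs a block of order $\Omega\big(\kappa/(\log^6(\kappa+2)\log n)\big)$, and blocks of order $O(\kappa+\log n)$ suffice.

**Remark 2.** Theorem 1 concerns optimality of $X^0$. It does not rule out spectral preprocessing or rounding, both of which Srivastava et al. use, nor constraints generated from the data. It says nothing about kernels with small $\mathrm{SNR}_f$. We leave open the factor $\log^6\kappa$ and the optimal dependence on $r$.

# Supplementary Material

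## A Background

We use Bernstein's inequality, standard net arguments, and the following facts.

**(F1) Concentration** (Vershynin, 2018, Section 5.2). If $F$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2\ell^2/2}$. For Haar measure on $SO(N)$ with the Frobenius metric, the same holds with $C\ell^2/N$ in place of $\ell^2$.

**(F2) Change of measure.** Suppose $\mathbb E_Pe^{\lambda(F-\mathbb E_PF)}\le e^{\lambda^2\tau^2/2}$ for all $\lambda$, and $dQ/dP\le e^u$. Then $|\mathbb E_QF-\mathbb E_PF|\le\tau\sqrt{2u}$. This follows by applying Jensen's inequality under $Q$ and optimizing over $\lambda$.

**(F3) Krivine's rounding** (Krivine, 1979). There are jointly measurable random functions $\chi_\omega,\chi'_\omega$ from the unit ball of $\mathcal H$ to $[-1,1]$ such that
$$\mathbb E_\omega\chi_\omega(u)=\mathbb E_\omega\chi'_\omega(u')=0,\qquad\mathbb E_\omega\,\chi_\omega(u)\chi'_\omega(u')=\tfrac12\,u\cdot u'.$$
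Krivine's construction gives signs on the unit sphere, with $\frac2\pi\ln(1+\sqrt2)>\frac12$ in place of $\frac12$. The stated form follows on multiplying by the norms, by a constant and by a common random sign.

## B Proof of Lemma 1

Let $g\sim N(0,I_{d_1})$, and let $e$ be an independent uniform unit vector. Let $\ell_z$ be the density of the law of $\|\sqrt z\,e+\sqrt2g\|^2$ with respect to the law of $2\|g\|^2$, which is the law of $V'$. Define
$$h=\Delta^{-2}\int_0^{\Delta^2}\ell_z\,dz.$$
Since $\mathbb E_ee^{\langle e,u\rangle}\le e^{\|u\|^2/2d_1}$,
$$\ell_z(2\|g\|^2)=\mathbb E_e\exp\Big(\sqrt{z/2}\,\langle e,g\rangle-\frac z4\Big)\le\exp\Big(\frac z4\Big(\frac{\|g\|^2}{d_1}-1\Big)\Big).$$
Hence $h\le2$ unless $\|g\|^2/d_1>1+2/\Delta^2$, which has probability at most $e^{-c\kappa}$. Also,
$$\mathbb Eh^4\le1+\mathbb Ee^{\Delta^2(\|g\|^2/d_1-1)}\le1+e^{2\Delta^4/d_1}\le C.$$

For the identity, first take $f(t)=e^{-ut}$ with $u>0$, and put $q=u/(1+4u)$. In dimension $m$,
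$$\mathbb E\exp\big(-u\|\sqrt z\,e+\sqrt2g\|^2\big)=(1+4u)^{-m/2}e^{-qz}.$$
It follows that
$$\delta_f=(1+4u)^{-d/2}(1-e^{-q\Delta^2}),\qquad\mathbb E[e^{-uV'}h(V')]=(1+4u)^{-d_1/2}\,\frac{1-e^{-q\Delta^2}}{q\Delta^2}.$$
Let $V''=\|\xi^{(2)}-\tilde\xi^{(2)}\|^2$. The sum and the difference of $\xi^{(2)}$ and $\tilde\xi^{(2)}$ are independent, so $\mathbb E[w\mid V'']=(2d_2-V'')/(4\sqrt{d_2})$. Therefore
$$\mathbb E[e^{-uV''}w]=2\sqrt{d_2}\,q\,(1+4u)^{-d_2/2}.$$
Multiplying the two expectations proves the identity for $f(t)=e^{-ut}$.

Each side of the identity integrates $f$ against a finite signed measure on $[0,\infty)$. These measures have the same Laplace transform, so the identity holds for bounded measurable $f$. It extends to $v_f<\infty$ by dominated convergence, since $h(V')w\in L^2$. ∎

## C Proof of Lemma 2

Let $U$ be a standard Gaussian $p\times D$ matrix and let $g\sim N(0,I_p)$. Write
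$$T\alpha(\Gamma)=\mathbb E\alpha(\Gamma+UU^\top),\qquad T\beta(x)=\mathbb E\beta(x+g).$$
Call $(\alpha_l,\beta_l)$ *admissible at time $l$* if it arises from measurable $\alpha_{2k},\beta_{2k}$ with values in $[e^{-k},1]$ through the recursion
$$\alpha_j=\varphi_j\,T\alpha_{j+1},\qquad\beta_j=\psi_j\,T\beta_{j+1},\qquad j=2k-1,\dots,l.$$
Here $\varphi_j(\Gamma)$ and $\psi_j(x)$ are arbitrary positive measurable functions with $|\log\varphi_j|\le1$ and $|\log\psi_j|\le L^{-2}$.

**Lemma 4.** *If $(\alpha_l,\beta_l)$ is admissible at a time $1\le l\le k$, then*
$$u(\Gamma)=\frac{\mathbb E[\operatorname{off}(UU^\top)\,\alpha_l(\Gamma+UU^\top)]}{\sqrt D\;T\alpha_l(\Gamma)},\qquad u'(x)=\frac{\mathbb E[\operatorname{off}(gg^\top)\,\beta_l(x+g)]}{T\beta_l(x)}$$
*satisfy $|u|\le C_1L$ and $|u'|\le C_1$ everywhere, for a universal constant $C_1$.*

*Proof.* **Tilted walks.** For now allow $1\le l\le k+1$. Start either walk from a given state at time $l-1$ and run it to time $2k$. This takes between $k$ and $2k$ steps. Reweight the path by the terminal function and by the factors $\varphi_j$ (or $\psi_j$) met at times $l,\dots,2k-1$. Call the normalized law $Q$. Relative to the original law, it has three properties.

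(a) Its density is at most $e^{5k}$.

(b) For $m\le k$, the density of the first $m$ steps is a function of the state after $m$ steps, times a factor in $[e^{-m},e^m]$. For the vector walk, this factor lies in $[e^{-m/L^2},e^{m/L^2}]$.

(c) The first step has density $\alpha_l(\Gamma+UU^\top)/T\alpha_l(\Gamma)$, respectively $\beta_l(x+g)/T\beta_l(x)$.

Property (a) controls the average of the first $k$ steps. Using (b), we halve the averaging length $L$ times to reach the first step.

**The vector walk.** Let $\Sigma_m$ be the sum of the first $m$ steps, and let $v_m=\mathbb E_Q\Sigma_m/m$. By (a) and (F2), $\|v_k\|\le\sqrt{10}$.

For $2m\le k$, put $Z=(2\Sigma_m-\Sigma_{2m})/\sqrt{2m}$. Under the original law, $Z$ is standard Gaussian and independent of $\Sigma_{2m}$. By (b), its density under $Q$ is therefore at most $e^{4m/L^2}$. Then (F2) gives
$$\|v_m-v_{2m}\|=\|\mathbb E_QZ\|/\sqrt{2m}\le2/L.$$
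Summing over $m=1,2,4,\dots,k/2$ yields $\|v_1\|\le6$. By (c), $v_1=\nabla\log T\beta_l(x)$. So $\log T\beta_l$ is $6$-Lipschitz for $l\le k+1$.

Now let $l\le k$. The function $\log\beta_l$ is within $1$ of the $6$-Lipschitz function $\log T\beta_{l+1}$. By (F1) and Jensen's inequality,
$$\mathbb E\beta_l(x+g)^2\le e^{76}\,(T\beta_l(x))^2.$$
The entries of $\operatorname{off}(gg^\top)$ are orthonormal in $L^2$. Bessel's inequality gives $|u'|\le e^{38}$.

**The matrix walk.** Fix a symmetric matrix $B$ with zero diagonal and $\|B\|_F=1$. Let $Y_m$ be the $p\times mD$ matrix of columns used in the first $m$ steps, and let $M_m=Y_m^\top BY_m$. Write $M^\circ$ for the traceless part of a matrix $M$. Put
$$\tau_m=\frac{\mathbb E_Q\operatorname{tr}M_m}{mD},\qquad\nu_m=\frac{\mathbb E_Q\|M_m^\circ\|_F}{mD}.$$
By (c), it suffices to prove $|\tau_1|\le CL/\sqrt D$.

First take $m=k$ and $N=kD$. Under the original law, $\mathbb EM_k=0$. Subtracting an independent copy of $M_k$ gives a matrix distributed as $G^\top BG'+G'^\top BG$, where $G,G'$ are independent standard Gaussian $p\times N$ matrices. Since $k\le N$, (F1) shows that $\|AG\|_F$ has $L^k$ norm at most $C\sqrt N\|A\|_F$ for every fixed $A$. Also, given $G$, the trace of $G^\top BG'$ is Gaussian with variance $\|BG\|_F^2$.

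By Jensen's inequality, $\|M_k\|_F$ thus has $L^k$ norm at most $CN$, and $\operatorname{tr}M_k$ has $L^k$ norm at most $C\sqrt{kN}$. By (a), $\mathbb E_Q|F|\le e^5\|F\|_{L^k}$ for every $F$. Hence
$$\nu_k\le C,\qquad|\tau_k|\le C/\sqrt D.\tag{5}$$

Next let $2m\le k$, $N=2mD$ and $M=M_{2m}$. The substitution $Y_{2m}\mapsto Y_{2m}O$ with $O\in SO(N)$ preserves the original law and the state after $2m$ steps. It replaces $M$ by $O^\top MO$, whose leading block of order $N/2$ is the new $M_m$. By (b), on each orbit $Q$ corresponds to a law for $O$ with density at most $e^{4m}$ relative to Haar measure.

Let $F_1(O)$ and $F_2(O)$ be the trace and the Frobenius norm of the leading block of $O^\top M^\circ O$. Then
$$\operatorname{tr}M_m=\tfrac12\operatorname{tr}M+F_1,\qquad\|M_m^\circ\|_F\le F_2.$$
Under Haar measure, $\mathbb EF_1=0$. Each diagonal entry of $O^\top M^\circ O$ has second moment $2\|M^\circ\|_F^2/(N(N+2))$, and all off-diagonal entries have equal second moments. Consequently
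$$\mathbb EF_2^2\le\tfrac14(1+2/N)\|M^\circ\|_F^2.$$
Both $F_1$ and $F_2$ are $2\|M^\circ\|_F$-Lipschitz. By (F1) and (F2), the tilt changes their means by at most $C\|M^\circ\|_F\sqrt{m/N}\le C\|M^\circ\|_F/\sqrt D$. Averaging over orbits gives
$$\nu_m\le(1+C/\sqrt D)\,\nu_{2m},\qquad|\tau_m-\tau_{2m}|\le C\nu_{2m}/\sqrt D.$$
There are $L\le\sqrt D$ halvings. So (5) implies $\nu_m\le C$ at every scale, and then $|\tau_1|\le CL/\sqrt D$. ∎

*Proof of Lemma 2.* Define the linear operators
$$R_lF(\Gamma,x)=\mathbb E\Big[F(\Gamma+UU^\top,x+g)\Big(1+\tfrac{\eta}{\sqrt D}\big(H_l(\Gamma)\circ\operatorname{off}(UU^\top)\big)\cdot\operatorname{off}(gg^\top)\Big)\Big].$$
Then
$$\Lambda(\alpha\otimes\beta)=\mathbb E\big[R_1\cdots R_k(T^k\alpha\otimes T^k\beta)(\Gamma_0,0)\big].$$
For a pair admissible at a time $1\le l\le k$,
$$R_l(\alpha_l\otimes\beta_l)=T\alpha_l\;T\beta_l\,\big(1+\eta\,(H_l\circ u)\cdot u'\big).$$
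We may assume $C_1\ge10$. Take $c_0=1/(8C_1^2)$. Lemma 4 and (F3) give
$$1+\eta\,(H_l\circ u)\cdot u'=\mathbb E_\omega\Big[\Big(1+\tfrac12\chi_\omega\Big(\tfrac{H_l\circ u}{C_1L}\Big)\Big)\Big(1+\tfrac1{2L^2}\chi'_\omega\Big(\tfrac{u'}{C_1}\Big)\Big)\Big].$$
The first factor is a valid choice of $\varphi_{l-1}$, and the second is a valid choice of $\psi_{l-1}$. So $R_l$ maps a product admissible at time $l$ to an average of products admissible at time $l-1$. By induction on $l$ and Fubini's theorem, $R_1\cdots R_l(\alpha_l\otimes\beta_l)\ge0$. Hence $\Lambda(\alpha\otimes\beta)\ge0$ whenever $\alpha$ and $\beta$ take values in $[e^{-k},1]$.

For $[0,1]$-valued functions, put $z=e^{-k}\le e^{-2}$ and apply this to $z+(1-z)\alpha$ and $z+(1-z)\beta$. Integrating out the $g_l$ shows that $\Lambda(\alpha\otimes1)=\mathbb E\alpha$. Integrating out $U_k,\dots,U_1$ in that order shows that $\Lambda(1\otimes\beta)=\mathbb E\beta$. Therefore
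$$\Lambda(\alpha\otimes\beta)\ge-\frac{2z-z^2}{(1-z)^2}\ge-3z.\qquad∎$$

## D Proof of Lemma 3

Fix $i<j$ and put $w_l=\eta\,H_l(\Gamma_{l-1})_{ij}\,(a_l)_{ij}$. For $I\subseteq[2k]$, let
$$\gamma_I=\Big(\mathbb E\Big[s_1\prod_{l\in I}(g_l)_1\Big]\Big)^2.$$
Then $\gamma_\emptyset=0$ and $\gamma_{\{l\}}=1/(\pi k)$. By symmetry and Bessel's inequality,
$$\gamma_I\le\binom{2k}{|I|}^{-1}\le\frac{|I|!}{k^{|I|}}\qquad\text{for }|I|\le k.$$

Multiply the product in (2) by $s_is_j$ and integrate over the $g_l$. Terms involving a coordinate other than $i$ or $j$ vanish. What remains is
$$\sum_{I\subseteq[k]}\gamma_I\prod_{l\in I}w_l=\sum_{l=1}^kw_l\rho_l,\qquad\rho_l=\sum_{I\subseteq[l-1]}\gamma_{I\cup\{l\}}\prod_{l'\in I}w_{l'}.$$
Let $\hat A_{ij}$ be the conditional expectation of this sum given $\Gamma$. This proves the first assertion for any choice of the $H_l$.

Put $\bar\rho_l=\mathbb E[\rho_l\mid\Gamma_{l-1}]$. Both $w_l$ and $\Gamma$ depend on $U_0,\dots,U_{l-1}$ only through $\Gamma_{l-1}$, so $\mathbb E[w_l\rho_l\mid\Gamma]=\mathbb E[w_l\bar\rho_l\mid\Gamma]$. Since $\rho_l$ involves only $H_1,\dots,H_{l-1}$, we may define recursively
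$$H_l(\Gamma_{l-1})_{ij}=\frac{H_{ij}}{\max\{1,\,2\pi k\bar\rho_l\}}.$$
With this choice,
$$w_l\bar\rho_l=\frac{\eta H_{ij}}{2\pi k}\,(a_l)_{ij}\,\big(1-(1-2\pi k\bar\rho_l)_+\big).$$
The columns of $Y$ are exchangeable given $\Gamma$, so $\mathbb E[a_l\mid\Gamma]=\sqrt{D/d}\,W$. Moreover, $(a_l)_{ij}$ has mean zero and variance one, and it is independent of $\bar\rho_l$. Jensen's inequality gives
$$\mathbb E|\hat A_{ij}-\varepsilon_0H_{ij}W_{ij}|\le\frac\eta{2\pi}\max_l\mathbb E(1-2\pi k\rho_l)_+.\tag{6}$$

Let $\zeta=k^{-1}\sum_{l=1}^k|(a_l)_{ij}|$. The sum of $\prod_{l\in I}|w_l|$ over sets of size $m$ is at most $(\eta k\zeta)^m/m!$. Hence
$$|k\rho_l-1/\pi|\le\sum_{m=1}^{k-1}(m+1)(\eta\zeta)^m.$$
If $\zeta\le20$, the right side is less than $1/(2\pi)$, and the positive part in (6) vanishes. If $\zeta>20$, the right side is at most $k^2\zeta^k\le k^2e^{-5k}e^{k\zeta/2}$.

Finally, $\mathbb Ee^{\lambda(a_l)_{ij}}=(1-\lambda^2/D)^{-D/2}$ gives $\mathbb Ee^{k\zeta/2}\le3^k$. So (6) is at most $k^2e^{-5k}3^k\le e^{-k}$. Summing over $i<j$ completes the proof. ∎

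## E Proof of Proposition 1

**Step 1: matrix-valued functions.** Let $A(\Gamma)$ and $A'(x)$ be positive semidefinite matrices of order at most $b$ and trace at most $1$, each taking finitely many values. We claim that
$$\Lambda\big(\operatorname{tr}(AA')\big)\ge-19b^2e^{-k/(4b)}.\tag{7}$$

For $[0,1]$-valued functions, Lemma 2 gives $\Lambda(\alpha\otimes\beta)=\mathbb E\alpha-\Lambda(\alpha\otimes(1-\beta))\le2$. Splitting into positive and negative parts shows that $|\Lambda(\alpha\otimes\beta)|\le8$ whenever $|\alpha|,|\beta|\le1$.

Let $z=e^{-k/(2b)}$. The unit sphere has a $z$-net of size at most $(3/z)^b\le e^{3k/4}$, since $k\ge5b$. Rounding the eigenvectors of $A$ to the net gives
$$A=\sum_v\alpha_v(\Gamma)\,vv^\top+R(\Gamma),\qquad\alpha_v\in[0,1],\quad\|R\|_2\le2z.$$
By Lemma 2, the terms $\alpha_v\,v^\top A'v$ contribute at least $-3e^{-k/4}$ in total. Expanding $\operatorname{tr}(RA')$ entrywise shows that it contributes at least $-16b^2z$. This proves (7).

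**Step 2: factorization.** We use the standard argument of Yannakakis (1991) and Gouveia, Parrilo and Thomas (2013). Replace $\mathcal L$ by the affine hull of the feasible $w$. At a relative interior point, each $M_t$ has maximal range. Compress $M_t$ to that range and discard zero blocks. Slater's condition then holds.

Let $\operatorname{val}(B)=\sup_{A\in\mathcal Q}B\cdot A$. Conic duality gives matrices $A_t(B)\succeq0$ such that
$$\operatorname{val}(B)-B\cdot\pi(w)=\sum_t\operatorname{tr}\big(A_t(B)M_t(w)\big)\qquad\text{on }\mathcal L.$$
For each sign vector $s$, choose a feasible $w$ with $\pi(w)=\operatorname{off}(ss^\top)$, and put $A'_t(s)=M_t(w)$. For $|B|\le1$ we obtain
$$\sum_t\operatorname{tr}\big(A_t(B)A_t'(s)\big)=\operatorname{val}(B)-B\cdot\operatorname{off}(ss^\top)\le2p.\tag{8}$$

We now rescale, following the idea of Briët, Dadush and Pokutta (2015). Compress block $t$ to the span of the ranges of the matrices $A'_t(s)$. Let $\bar A_t$ maximize the determinant over their convex hull. First-order optimality gives $\operatorname{tr}(\bar A_t^{-1}A'_t(s))\le b$. Conjugating $A'_t$ by $\bar A_t^{-1/2}$ and $A_t$ by $\bar A_t^{1/2}$ preserves (8) and yields
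$$\operatorname{tr}A'_t(s)\le b,\qquad\operatorname{tr}A_t(B)\le2p.$$

**Step 3: conclusion.** Since $D\ge d/4k$, we have $\varepsilon_0\ge c/(\sqrt kL^3)$. Absorbing $\varepsilon/\varepsilon_0$ into $H$, we may assume $\varepsilon=\varepsilon_0$. Choose the $H_l$ as in Lemma 3.

Let $B(\Gamma)$ take finitely many values in the unit ball. Apply $\Lambda$ to the identity in (8) and use (7):
$$\mathbb E\big[B(\Gamma)\cdot\hat A-\operatorname{val}(B(\Gamma))\big]\le38\,Spb^3e^{-k/(4b)}.$$
We have $\operatorname{dist}(\hat A,\mathcal Q)=\sup_{|B|\le1}(B\cdot\hat A-\operatorname{val}(B))$. Let $B(\Gamma)$ be the maximizer over a finite set containing $0$, and let these sets increase to a dense subset of the ball. By monotone convergence, the same bound holds for $\mathbb E\operatorname{dist}(\hat A,\mathcal Q)$.

Adding the error $p^2e^{-k}$ from Lemma 3 and using $k\ge Cb\log(Sbp)$ finishes the proof. ∎

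## F Proof of Theorem 1

Rescale so that $\sigma=1$, and write $\delta=\delta_f$ and $v=v_f$. We may assume $\mathrm{SNR}_f\ge1$, so that $v^2\le p\delta^2$. For small $c$, condition (3) forces $\kappa\ge C\log n$.

**Step 1: exchanging points between two clusters.** Let $\mathcal C_1=\{1,\dots,p\}$ and $\mathcal C_2=\{1',\dots,p'\}$ be at separation $\Delta$. For $A\in\mathcal H$, let $\bar A$ be the corresponding symmetric matrix with unit diagonal. Let $X[A]$ equal $X^0$, except that its block on $\mathcal C_1\cup\mathcal C_2$ is
$$\frac12\begin{pmatrix}\mathbf E+\bar A&\mathbf E-\bar A\\\mathbf E-\bar A&\mathbf E+\bar A\end{pmatrix}.$$
Then $X^0=X[\mathbf 1]$, where $\mathbf 1$ is the all-ones array. The matrix $X[\operatorname{off}(ss^\top)]$ describes the partition obtained by exchanging $i$ and $i'$ whenever $s_i=-1$.

Hence $\mathcal Q=\{A\text{ in the cube}:X[A]\in\mathcal P\}$ contains $\mathrm{CUT}_p$ and has an $(S+p^2,b)$-description. Moreover,
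$$\langle K,X[A]-X^0\rangle=J\cdot(A-\mathbf 1),\qquad J_{ij}=K_{ij}+K_{i'j'}-K_{ij'}-K_{i'j},$$
with $\mathbb EJ_{ij}=2\delta$ and $\mathbb EJ_{ij}^2\le8v^2+4\delta^2$. It suffices to find $A\in\mathcal Q$ with $J\cdot(A-\mathbf 1)>0$.

Suppose that $A$ is a random point of the cube and that $A_{ij}$ depends only on $\xi_i$ and $\xi_j$. Terms with disjoint index pairs are then independent, so
$$\operatorname{Var}\big(J\cdot(A-\mathbf 1)\big)\le Cp^3(v^2+\delta^2).\tag{9}$$
If $\delta<0$, take $A=0\in\mathrm{CUT}_p$. The theorem then follows from (9) and Chebyshev's inequality. From now on assume $\delta>0$.

**Step 2: the competitor.** Split the coordinates as in Lemma 1. For $i<j$ in $\mathcal C_1$, put
$$h_{ij}=h\big(\|\xi_i^{(1)}-\xi_j^{(1)}\|^2\big),\qquad H_{ij}=\min\{h_{ij}/2,\,1\},\qquad W_{ij}=\frac{\langle\xi_i^{(2)},\xi_j^{(2)}\rangle}{\sqrt{d_2}}.$$
Let $\varepsilon=4\Delta^2/\sqrt{d_2}\le7/\sqrt\kappa$. Let $A^*$ be $\varepsilon H\circ W$ with its entries clipped to $[-1,1]$.

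**Step 3: its objective value.** Lemma 1 gives $\mathbb E[K_{ij}\,\tfrac\varepsilon2h_{ij}W_{ij}]=4\delta$. Each of the other three terms of $J_{ij}$ omits $\xi_i$ or $\xi_j$, so its product with $h_{ij}W_{ij}$ has mean zero.

The entry $A^*_{ij}$ equals $\frac\varepsilon2h_{ij}W_{ij}$ unless $h_{ij}>2$ or $\varepsilon|W_{ij}|>1$. These events have probability at most $Ce^{-c\kappa}$, by Lemma 1, Bernstein's inequality and $\kappa\le d$. Since $h_{ij}W_{ij}$ has a bounded fourth moment, the two variables differ by at most $Ce^{-c\kappa}$ in $L^2$. Therefore
$$\mathbb E\big[J_{ij}(A^*_{ij}-1)\big]\ge2\delta-C\sqrt p\,\delta\,e^{-c\kappa}\ge\delta.$$
By (9) and Chebyshev's inequality,
$$\mathbb P\big(J\cdot(A^*-\mathbf 1)\le p^2\delta/8\big)\le C\big(\mathrm{SNR}_f^{-2}+1/p\big).\tag{10}$$

**Step 4: its feasibility.** Let $k=2^L$ be the largest power of two with $kL^6\le c'\kappa$, for a small universal constant $c'$. Then $d_2\ge2kL^2$, and $\varepsilon$ is in the range allowed by Proposition 1. Also $k\ge c''\kappa/\log^6\kappa$. So (3) gives $k\ge Cb\log(Sbn)$, with $C$ as large as we need.

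Condition on the first $d_1$ coordinates of the noise, which fixes $H$. Apply Proposition 1 in dimension $d_2$. Clipping cannot increase the distance to a subset of the cube, so
$$\mathbb E\operatorname{dist}(A^*,\mathcal Q)\le e^{-k/(8b)}\le1/n.$$
In addition, $\mathbb E|J|^2\le Cp^3\delta^2$. By Markov's inequality, outside an event of probability $C/p$ we have $|J|\le p^2\delta$, and some $A\in\mathcal Q$ satisfies $|A-A^*|<1/8$. If the event in (10) also fails, then $J\cdot(A-\mathbf 1)>0$. ∎

## G Proof of Theorem 2

Take $\sigma=1$. Every feasible point of Window-LP is feasible for Window-SDP, and $X^0$ is feasible for both. So it suffices to treat Window-SDP.

**Step 1: a good event.** Let $G_{ij}=\langle\xi_i,\xi_j\rangle$ for $i\ne j$, and $G_{ii}=0$. Write $G_{I,I'}$ for its submatrices. We claim that with probability at least $1-1/n$,
$$\langle\xi_i,\mu_b-\mu_a\rangle\le\Delta_{ab}^2/8\quad\text{for all }a,b\text{ and }i\in\mathcal C_a,\tag{11}$$
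$$\omega_1:=\max_{i,b}\Big|\sum_{j\in\mathcal C_b}G_{ij}\Big|\le C\sqrt{p\log n}\,\big(\sqrt d+\sqrt{\log n}\big),\tag{12}$$
$$\omega_2:=\max_{\text{groups }I,I'}\|G_{I,I'}\|_2\le C\big(\sqrt{td}+t\big).\tag{13}$$

The bound (11) fails with probability at most $nre^{-\Delta^2/128}\le n^{-3}$. For (12), we have $\max_i\|\xi_i\|\le C(\sqrt d+\sqrt{\log n})$ outside probability $n^{-4}$. Given $\xi_i$, the sum is sub-gaussian with parameter $\sqrt p\,\|\xi_i\|$, and a union bound applies.

For (13), let $I,I'$ be disjoint sets of size at most $t$. By a net argument, the matrix with rows $(\xi_i)_{i\in I}$ has norm at most $C(\sqrt d+\sqrt t)$, outside probability $e^{-10t}$. Given this matrix, each $u^\top G_{I,I'}u'$ with unit vectors $u,u'$ is sub-gaussian with parameter at most that norm. A second net argument gives the bound in (13) for $I,I'$, outside a further probability $e^{-10t}$.

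A diagonal block $G_{I,I}$ is four times the average, over subsets $I_1\subseteq I$, of its restriction to $I_1\times(I\setminus I_1)$. Since $t\ge\log n$, a union bound over at most $n^2+n2^t$ pairs of sets proves the claim.

**Step 2: the signal.** Let $X$ be feasible and put $R=X-X^0$. Then $R$ has zero diagonal and zero row sums. It is nonpositive within clusters and nonnegative between them, so each of these two parts carries half of $\|R\|_1$.

Terms that depend on only one index vanish when summed against $R$. Hence, by (11),
$$\begin{aligned}\tfrac12\langle K,R\rangle&=\sum_{a\ne b}\ \sum_{i\in\mathcal C_a,\,j\in\mathcal C_b}\Big(-\frac{\Delta_{ab}^2}2+2\langle\xi_i,\mu_b-\mu_a\rangle\Big)R_{ij}+\langle G,R\rangle\\&\le-\frac{\Delta^2}8\|R\|_1+\langle G,R\rangle.\end{aligned}\tag{14}$$

**Step 3: the noise.** Choose a uniformly random representative from each cluster, independently. Let $i^*$ be the representative of the cluster of $i$. Define
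$$\Xi_{ij}=X_{ij}-X_{ij^*}-X_{i^*j}+X_{i^*j^*}=R_{ij}-R_{ij^*}-R_{i^*j}+R_{i^*j^*}.$$
Two groups $I,I'$ and the $r$ representatives form a window $B$. The restriction of $\Xi$ to $I\cup I'$ has the form $FX_BF^\top$, so it is positive semidefinite. Writing it as a Gram matrix and applying the Cauchy–Schwarz inequality gives
$$\langle G_{I,I'},\Xi_{I,I'}\rangle\le\tfrac12\,\omega_2\,(\operatorname{tr}\Xi_{I,I}+\operatorname{tr}\Xi_{I',I'}).$$
Summing over all pairs of groups yields $\langle G,\Xi\rangle\le\lceil n/t\rceil\,\omega_2\operatorname{tr}\Xi$.

Now average over the representatives. Since $\Xi_{ii}=2|R_{ii^*}|$, the mean of $\operatorname{tr}\Xi$ is $\|R\|_1/p$. Each of the three sums
$$\sum_{i,j}G_{ij}R_{ij^*},\qquad\sum_{i,j}G_{ij}R_{i^*j},\qquad\sum_{i,j}G_{ij}R_{i^*j^*}$$
has mean at most $\omega_1\|R\|_1/p$ in absolute value. By (12) and (13),
$$\langle G,R\rangle\le\frac{3\omega_1+\lceil n/t\rceil\omega_2}{p}\,\|R\|_1\le C\Big(\sqrt{\frac{rd\log n}n}+\log n+r\sqrt{\frac dt}+r\Big)\|R\|_1.$$
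By (4) and the choice of $t$, this is at most $\frac{\Delta^2}{16}\|R\|_1$. Substituting into (14) gives $\langle K,X-X^0\rangle<0$ for every feasible $X\ne X^0$. ∎
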